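\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lem}[Theorem]{Lemma}
\newtheorem{Pro}[Theorem]{Proposition}
\newtheorem{cor}[Theorem]{Corollary}
\newtheorem{assumption}[Theorem]{Assumption}
\newtheorem{rem}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The order of vanishing of the level-set function in mean-field control with quadratic cost: application to probability constraints on rough sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
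\maketitle

\begin{abstract}
The level-set approach recovers the value $V$ of a state-constrained mean-field control problem as the first zero of an auxiliary function $w$, in which the constraint is penalized by a time integral. We determine how fast $w$ vanishes at $V$ for a Brownian motion in $\R^d$ with controlled drift, quadratic control cost and smooth, possibly non-convex, mean-field costs. The constraint is $\E[\psi(X_t)]\le p(t)$, with $p$ Lipschitz and $\psi$ bounded, compactly supported and merely measurable. We assume that it is strictly feasible, continuous at the initial time, and binding at the horizon: dropping it during the last $r$ units of time saves at least a multiple of $r$. Then $w(V-\delta)$ is of order $\delta^2\|\nabla(I-\delta\Delta)^{-1}\psi\|_{L^2}$ up to a logarithmic factor, which disappears when the norm grows like a power.

For a probability constraint on a bounded set, the order of vanishing is exactly $7/4$ if the set has finite perimeter, and $3/2+(d-D)/4$ if it has a regular fractal boundary of dimension $D$. An additional terminal penalty is known to give exact penalization for smooth constraints. For convex costs, we show that it changes neither exponent, and that no finite weight is exact when $\psi\notin H^1$.
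\end{abstract}

\section{Introduction}

Constraints on the law of a controlled process arise in mean-field control \cite{CD18} as bounds on the distribution of a population, and in stochastic control as bounds on risk, see \cite{PTZ21,D23,CCR24}. The level-set approach, developed in \cite{ABZ13} for deterministic systems and in \cite{BPZ16} for diffusions, replaces such a problem by a family of unconstrained ones indexed by a cost level $z$. Germain, Pham and Warin \cite{GPW23} extended it to McKean-Vlasov dynamics. They represent the constrained value $V$ as the first zero of an auxiliary value function $w(z)$, and their algorithms penalize the constraint by a time integral with a weight $\Lambda$.

An algorithm only sees $w$ up to a tolerance, so its accuracy depends on how $w$ reaches zero. In the experiments of \cite{GPW23}, the graph of $w$ looks increasingly affine as $\Lambda$ grows, and in one of them $V$ is estimated by prolonging the affine part. We ask whether $w$ does reach zero with a non-zero slope and, if not, at which order it vanishes. Our main interest is in the first example listed in \cite{GPW23}, the probability constraint $\P(X_t\in K)\ge q$.

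A non-zero slope is closely tied to exact penalization, which is understood for smooth constraints. Daudin \cite[Theorems 2.1 and 2.2]{D23} considers a smooth convex constraint with a transversality condition. He proves that an integral penalty together with a terminal penalty is exact for large weights, and that the Lagrange multiplier is a bounded function plus an atom at the horizon. Chaintron and Conforti \cite[Theorem 2.3]{CC24} obtain a bounded density between the two endpoints for more general diffusions, again for smooth constraints. Duality and measure-valued multipliers are available much more generally \cite{PTZ21,CCR24}, but they give no rate for an integral penalty. We know of no earlier determination of the order of vanishing of $w$ for probability constraints.

We answer the question for a Brownian motion with controlled drift, quadratic control cost and smooth mean-field costs, under one constraint $\E[\psi(X_t)]\le p(t)$. The function $\psi$ is bounded with compact support, and no smoothness is required of it. When the constraint is strictly feasible, continuous at time $0$ and binding at the horizon, we prove that
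\[
w(V-\delta)\quad\text{is of order}\quad \delta^2\,\big\|\nabla(I-\delta\Delta)^{-1}\psi\big\|_{L^2}
\]
up to a logarithmic factor, and with no such factor when the norm grows like a power of $1/\delta$. The graph of $w$ is then tangent to the axis for every weight, and the order of contact measures the roughness of the constraint. It is $7/4$ for every bounded set of finite perimeter, so that a tolerance $\varepsilon$ on $w$ produces an error of order $\varepsilon^{4/7}$ on $V$. It is smaller for regular fractal boundaries, for which the method is thus better conditioned. For convex costs we show moreover that the exactness found in \cite{D23} fails for every $\psi\notin H^1$, hence for every bounded Borel set of positive volume.

The proof compares the multiplier with its translates in time. Comparing a minimizer with its one-sided translates is an idea of Savar\'e \cite{S98} for elliptic equations, and our summation over dyadic scales is that of Marchaud's inequality \cite[Chapter 2]{DL93}. The multiplier concentrates near the horizon, much as optimal trading rates do under power-law price impact \cite{GSS12}. Here the role of the impact kernel is played by the autocovariance of $\psi$ along Brownian paths.

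Section \ref{sec:main} introduces the problem and proves the two-sided estimate. Section \ref{sec:terminal} treats the additional terminal penalty. Section \ref{sec:appli} applies the results to probability constraints, checks the assumptions on examples and gives the consequences for numerical methods.

\section{Mean-field control with a measurable constraint}\label{sec:main}

We use the weak formulation. Let $X$ be the canonical process on $C([0,T];\R^d)$, let $R_x$ be the law of a Brownian motion started at $x$, with expectation $\E_x$, and let $P_t=e^{t\Delta/2}$. Given an initial law $\mu_0$, set $R=\int R_x\,\mu_0(\di x)$. We denote by $Q_t$ the law of $X_t$ under $Q$, and by $\Ac$ the convex set of laws $Q$ with $Q_0=\mu_0$ and finite relative entropy $H(Q|R)$. Under $Q\in\Ac$ there are a progressively measurable control $\alpha$ and a Brownian motion $W$ such that (see \cite{L12})
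\[
\di X_t=\alpha_t\,\di t+\di W_t,\qquad H(Q|R)=\frac12\,\E^Q\int_0^T|\alpha_t|^2\,\di t .
\]
The cost and the constraint function are
\[
J(Q)=H(Q|R)+\int_0^TF(t,Q_t)\,\di t+G(Q_T),\qquad e_Q(t)=\E^Q[\psi(X_t)]-p(t).
\]
For $S\in[0,T]$ let
\[
v(S):=\inf\{J(Q):\ Q\in\Ac,\ e_Q\le0\text{ on }[0,S]\},\qquad V:=v(T).
\]
The next two assumptions are in force throughout the paper.

\begin{assumption}[Costs]\label{hyp:cost}
$F$ and $G$ are bounded, measurable, and have linear derivatives $F'(t,\mu,x)$ and $G'(\mu,x)$ with respect to $\mu$. These derivatives are bounded in $C^2_b(\R^d)$ as functions of $x$. They are Lipschitz in $(t,\mu)$, uniformly in $x$, for the distance
$\mathbf d(\mu,\mu')=\sup\{\int\varphi\,\di(\mu-\mu'):\|\varphi\|_{C^2_b}\le1\}$.
\end{assumption}

\begin{assumption}[Constraint]\label{hyp:cons}
The function $\psi$ is bounded, Borel, compactly supported and not almost everywhere zero, and $p$ is Lipschitz. Moreover $\E^R|\psi(X_t)-\psi(X_0)|\to0$ as $t\downarrow0$, and there is $\bar Q\in\Ac$ with $\sup_{[0,T]}e_{\bar Q}<0$.
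\end{assumption}

\begin{rem}
Assumption \ref{hyp:cost} covers pair interactions with a $C^2_b$ kernel and smooth functions of finitely many $C^2_b$ moments. The condition at time $0$ holds if $\mu_0$ has a density, or if $\psi$ is continuous $\mu_0$-a.e. For a bounded Borel set $K$, the following constraints have the required form:
\begin{itemize}
\item $\P(X_t\in K)\ge q(t)$, with $\psi=-\one_K$ and $p=-q$;
\item $\P(X_t\in K)\le p(t)$, with $\psi=\one_K$;
\item $\E[\varphi(X_t)\,|\,X_t\in K]\ge b$ for a bounded $\varphi$, with $\psi=(b-\varphi)\one_K$ and $p=0$.
\end{itemize}
\end{rem}

The letters $c,C$ denote positive constants depending only on the data, and $A\asymp B$ means $cB\le A\le CB$. In estimates stated for a fixed weight $\Lambda$, they may depend on $\Lambda$. The total variation norm of a measure $\nu$ is written $|\nu|$.

\subsection{The auxiliary problem and the roughness of the constraint}

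For $\Lambda>0$, the \textbf{auxiliary value function} of \cite[Sections 3 and 5.1]{GPW23} is
\[
w_\Lambda(z):=\inf_{Q\in\Ac}\Big[\{J(Q)-z\}_++\Lambda\,\Pi(Q)\Big],\qquad \Pi(Q):=\int_0^T\{e_Q(t)\}_+\,\di t .
\]
It is non-increasing, $1$-Lipschitz and vanishes on $[V,\infty)$. We also use the penalized value $V_\Lambda:=\inf_{\Ac}[J+\Lambda\Pi]\le V$.

We measure the \textbf{roughness} of $\psi$ at time scale $h>0$ by
\[
N(h):=\big\|\nabla(I-h\Delta)^{-1}\psi\big\|_{L^2},\qquad\text{that is}\qquad
N(h)^2=\int_{\R^d}\frac{|\xi|^2|\widehat\psi(\xi)|^2}{(1+h|\xi|^2)^2}\,\frac{\di\xi}{(2\pi)^d}.
\]
The function $N$ is positive and non-increasing, $hN(h)$ is non-decreasing, and $N(h)\le Ch^{-1/2}$. It is bounded if and only if $\psi\in H^1(\R^d)$. For $0<r\le1/2$ set
\[
\ell(r):=\int_r^1\frac{\di h}{h^2N(h)},\qquad \omega(r):=\int_0^1\min(h,r)\,N(h)\,\frac{\di h}{h}.
\]
Then $\ell(r/2)\le3\ell(r)$, the function $\omega$ is concave and non-decreasing, and the properties of $N$ give
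\begin{equation}\label{eq:logs}
\ell(r)\le\min\Big(\frac{|\log r|}{rN(r)},\frac Cr\Big),\qquad
\omega(r)\le C\min\big(rN(r)|\log r|,\sqrt r\big).
\end{equation}
For the logarithmic bound on $\omega$, split the integral at $r^2$ and $r$. We say that $\psi$ has \textbf{index} $\beta\in(0,1/2)$ if $N(h)\asymp h^{-\beta}$ on $(0,1]$. In that case
\begin{equation}\label{eq:power}
\ell(r)\asymp r^{\beta-1},\qquad\omega(r)\asymp r^{1-\beta}.
\end{equation}

\subsection{Order of vanishing of the auxiliary function}

If the constraint does not affect the value, then $w_\Lambda(V-\delta)=\delta$. The upper bound therefore needs a hypothesis, which is checked on examples in Section \ref{sec:binding}.

\begin{assumption}[Binding horizon]\label{hyp:bind}
There is $\kappa>0$ such that $V-v(T-r)\ge\kappa r$ for all small $r>0$.
\end{assumption}

\begin{Theorem}\label{th:main}
\begin{enumerate}
\item For all small $r>0$ and all $Q\in\Ac$,
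\begin{equation}\label{eq:errorbound}
V\le J(Q)+C\ell(r)\,\Pi(Q)+Cr .
\end{equation}
Hence, for each $\Lambda>0$, we have $w_\Lambda(V-\delta)\ge c\,\delta/\ell(\delta)$ for all small $\delta>0$.
\item Under Assumption \ref{hyp:bind}, for all small $\delta>0$ there is $Q\in\Ac$ with $J(Q)\le V-\delta$ and $\Pi(Q)\le C\delta\,\omega(\delta)$. Hence $w_\Lambda(V-\delta)\le C\Lambda\,\delta\,\omega(\delta)$.
\end{enumerate}
\end{Theorem}

We prove Theorem \ref{th:main} in Section \ref{sec:proofs}. Together with \eqref{eq:logs} and \eqref{eq:power}, it answers our question.

\begin{cor}\label{cor:main}
Let Assumption \ref{hyp:bind} hold and fix $\Lambda>0$. For all small $\delta>0$,
\[
c\,\frac{\delta^2N(\delta)}{|\log\delta|}\le w_\Lambda(V-\delta)\le C\,\delta^2N(\delta)\,|\log\delta|
\qquad\text{and}\qquad c\,\delta^2\le w_\Lambda(V-\delta)\le C\delta^{3/2}.
\]
If $\psi$ has index $\beta$, then $w_\Lambda(V-\delta)\asymp\delta^{2-\beta}$.
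\end{cor}

\begin{rem}
The other auxiliary function of \cite{GPW23}, with $\sup_t\{e_Q(t)\}_+$ in place of $\Pi(Q)$, vanishes at order one. Indeed, mixing $Q$ with a proportion of $\bar Q$ of order $\sup_t\{e_Q(t)\}_+$ restores the constraint, so that $V\le J(Q)+C\sup_t\{e_Q(t)\}_+$. The two functions have the same zeros but reach them differently.
\end{rem}

\subsection{Estimates on the multipliers}

Under $R$, the process $\psi(X_t)$ is continuous in probability. At $t=0$ this is assumed. At $t>0$ it follows by approximating $\psi$ in $L^1$ by continuous functions, since $X_t$ has a density bounded by $(2\pi t)^{-d/2}$. Thus $e_Q$ is continuous for every $Q\in\Ac$.

The sublevel sets of the entropy in $\Ac$ are sequentially compact for the weak convergence of densities in $L^1(R)$. Along such sequences the entropy is lower semicontinuous, while $e_Q(t)$, $\Pi(Q)$ and the mean-field costs converge. Hence $v(S)$, $V_\Lambda$ and their linearized versions below are attained. The minimizers for $v(S)$ and $V_\Lambda$ satisfy $J(Q)\le J(\bar Q)$.

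\paragraph{Linearization.} To $Q\in\Ac$ with $J(Q)\le J(\bar Q)$ we associate $f(t,x)=F'(t,Q_t,x)$, $g(x)=G'(Q_T,x)$ and
\[
U=U_Q:=\int_0^Tf(t,X_t)\,\di t+g(X_T),\qquad J_U(Q'):=H(Q'|R)+\E^{Q'}[U].
\]
It\^o's formula gives $\mathbf d(Q_{t+h},Q_t)\le C\int_t^{t+h}(1+\E^Q|\alpha_s|)\,\di s$. As $H(Q|R)\le C$, we obtain
\begin{equation}\label{eq:regU}
\sup_t\|f(t)\|_{C_b^2}+\|g\|_{C_b^2}\le C,\qquad\int_0^{T-h}\|f(t+h)-f(t)\|_\infty\,\di t\le Ch .
\end{equation}
By Assumption \ref{hyp:cost}, for every $Q'\in\Ac$,
\begin{equation}\label{eq:taylor}
\big|J(Q')-J(Q)-J_U(Q')+J_U(Q)\big|\le C|Q'-Q|^2 .
\end{equation}
Comparing $Q$ with $Q+\theta(Q'-Q)$ and letting $\theta\downarrow0$, we deduce the following principle.
\begin{itemize}
\item[(L)] If $\Gamma$ is convex and $Q$ minimizes $J+\Gamma$ on a convex subset of $\Ac$, then $Q$ minimizes $J_{U_Q}+\Gamma$ on that subset.
\end{itemize}
In the rest of this subsection $U$ is any such potential. All constants are independent of it.

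\paragraph{Duality.} For a finite signed measure $\nu$ on $[0,T]$, let
\[
\Phi_\nu:=\int\psi(X_t)\,\nu(\di t),\qquad\|\nu\|^2:=\int\mathrm{Var}_{R_x}(\Phi_\nu)\,\mu_0(\di x).
\]
For a finite measure $\lambda\ge0$, let $Q^\lambda_x$ be the probability proportional to $e^{-U-\Phi_\lambda}R_x$. Set $Q^\lambda=\int Q_x^\lambda\,\mu_0(\di x)$, $e_\lambda=e_{Q^\lambda}$ and
\[
\Dc(\lambda):=-\int\log\E_x\big[e^{-U-\Phi_\lambda}\big]\,\mu_0(\di x)-\int p\,\di\lambda .
\]
The form of $\di Q^\lambda/\di R$ gives the Gibbs identity
\begin{equation}\label{eq:gibbs}
J_U(Q)+\int e_Q\,\di\lambda=\Dc(\lambda)+H(Q|Q^\lambda),\qquad Q\in\Ac .
\end{equation}
The next lemma is standard, compare \cite[Theorem 2.13]{CCR24}.

\begin{lem}\label{lem:dual}
There are $M>0$ and $0<t_0\le\min(T/4,1)$ with the following property. Let $S\in[0,T]$ and let $a\ge0$ be continuous on $[0,T]$. Then
\[
\min\{J_U(Q):\ e_Q\le a\text{ on }[0,S]\}=\max\Big\{\Dc(\lambda)-\int a\,\di\lambda:\ \lambda\ge0\text{ carried by }[0,S]\Big\}.
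\]
For every maximizer $\lambda$, the unique minimizer is $Q^\lambda$, and we have $e_\lambda=a$ $\lambda$-a.e., $|\lambda|\le M$ and $\lambda([0,t_0])=0$.
\end{lem}

\begin{proof}
The cost is convex, the map $Q\mapsto e_Q-a$ is affine with values in $C([0,S])$, and $\bar Q$ is strictly feasible. The Lagrange multiplier theorem \cite[Section 8.3]{Lu69} gives $\lambda\ge0$ on $[0,S]$ for which the minimum equals $\inf_\Ac[J_U(Q)+\int(e_Q-a)\,\di\lambda]$. With \eqref{eq:gibbs}, this proves the equality.

For a minimizer $Q$ and a maximizer $\lambda$, \eqref{eq:gibbs} becomes $\int(e_Q-a)\,\di\lambda=H(Q|Q^\lambda)$, so both sides vanish. Applied to $\bar Q$, it gives $-\|U\|_\infty\le\Dc(\lambda)\le J_U(\bar Q)+|\lambda|\sup e_{\bar Q}$, which bounds $|\lambda|$. Finally $H(Q|R)\le H(\bar Q|R)+2\|U\|_\infty$, so the densities of all these minimizers are uniformly integrable. Therefore $e_Q(t)\to e_{\bar Q}(0)<0$ as $t\downarrow0$, uniformly in $U,S,a$. We choose $t_0$ so that $e_Q<0$ on $[0,t_0]$.
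\end{proof}

A maximizer for $a=0$ is called a \textbf{multiplier on $[0,S]$}. Let $\lambda,\lambda'\ge0$ have mass at most $M$, and let $\lambda_\theta=\lambda+\theta(\lambda'-\lambda)$. For a bounded random variable $\Xi$,
\[
\frac{\di}{\di\theta}\Dc(\lambda_\theta)=\int e_{\lambda_\theta}\,\di(\lambda'-\lambda),\qquad
\frac{\di}{\di\theta}\E^{Q^{\lambda_\theta}}[\Xi]=-\int\mathrm{Cov}_{Q_x^{\lambda_\theta}}(\Xi,\Phi_{\lambda'-\lambda})\,\mu_0(\di x).
\]
The density of $Q_x^{\lambda_\theta}$ with respect to $R_x$ lies between two positive constants, so variances under the two laws are comparable. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:lip}
|Q^{\lambda'}-Q^\lambda|\le C\|\lambda'-\lambda\|,\qquad\Big|\int(e_{\lambda'}-e_\lambda)\,\di\nu\Big|\le C\|\lambda'-\lambda\|\,\|\nu\| .
\end{equation}
Moreover the second derivative of $\Dc(\lambda_\theta)$ is at most $-c\|\lambda'-\lambda\|^2$. If $\lambda$ is a multiplier on $[0,S]$ and $\lambda'$ is carried by $[0,S]$, the first derivative at $0$ is non-positive, whence
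\begin{equation}\label{eq:concave}
\Dc(\lambda')\le\Dc(\lambda)-c\|\lambda'-\lambda\|^2 .
\end{equation}

\paragraph{Translation in time.} Set $h_0=t_0/8$, and let $\tau_h\nu$ be the image of $\nu$ under $t\mapsto t-h$. Our first estimate says that a multiplier is almost invariant under $\tau_h$, at a rate that does not depend on the roughness of $\psi$.

\begin{lem}\label{lem:shift}
Let $\lambda$ be a multiplier on $[0,S]$ and $0<h\le h_0$. Then
\[
\Dc(\tau_h\lambda)\ge\Dc(\lambda)-Ch,\qquad\|\lambda-\tau_h\lambda\|^2\le Ch,\qquad
\sup_{t\in[t_0,T]}|e_{\tau_h\lambda}(t-h)-e_\lambda(t)|\le Ch .
\]
\end{lem}

The roughness enters when $\|\cdot\|$ is compared with local averages. Define
\[
\chi_h(t):=\{1-|t|/h\}_+,\qquad m_h^\nu(s):=\frac1h\int\chi_h(t-s)\,\nu(\di t).
\]

\begin{lem}\label{lem:var}
Let $\nu$ be a finite signed measure carried by $[t_0,T]$, $0<h\le h_0$ and $s\in\R$.
\begin{enumerate}
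\item If $\nu$ has density $h^{-1}(\one_{[s,s+h]}-\one_{[s-h,s]})$, then $\|\nu\|\le C\sqrt h\,N(h)$.
\item In general,
\[
|m_h^\nu(s)-m_{2h}^\nu(s)|\le C\,\frac{\min(\|\nu\|,\|\nu-\tau_h\nu\|)+h|\nu|}{h^{3/2}N(h)} .
\]
\end{enumerate}
\end{lem}

The two lemmas yield the two estimates behind Theorem \ref{th:main}.

\begin{Pro}\label{pro:mult}
Let $\lambda$ be a multiplier on $[0,S]$ and $0<r\le h_0$.
\begin{enumerate}
\item $\lambda([t,t+r])\le Cr\,\ell(r)$ for every $t$.
\item If $S=T-r$, then $e_\lambda\le C\omega(r)$ on $[T-r,T]$.
\end{enumerate}
\end{Pro}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
Let $\Xi$ be a measurable functional of $(X_t)_{t_0\le t\le T}$ with $|\Xi|\le1$, and let $\Xi^h$ be the same functional evaluated at $(X_{t-h})_{t_0\le t\le T}$. We claim that
\begin{equation}\label{eq:shift}
\sup_x\big|\E_x[\Xi\,e^{-U}]-\E_x[\Xi^he^{-U}]\big|\le Ch .
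\end{equation}
For $s\le t_0$, let $u(s,x)$ be the expectation of $\Xi\exp(-\int_s^Tf(t,X_t)\di t-g(X_T))$ for a Brownian motion started from $x$ at time $s$. It is bounded, and by the Feynman-Kac formula
\[
u(s)=P_{t_0-s}u(t_0)-\int_s^{t_0}P_{t-s}\big(f(t)u(t)\big)\,\di t .
\]
From $\|\nabla P_t\varphi\|_\infty\le Ct^{-1/2}\|\varphi\|_\infty$ we get $\|\nabla u(s)\|_\infty\le C(t_0-s)^{-1/2}$. Using \eqref{eq:regU}, we then get for $s\le t_0/2$
\[
\|\nabla^2u(s)\|_\infty\le\frac C{t_0-s}+C\int_s^{t_0}\frac{\di t}{\sqrt{(t-s)(t_0-t)}}\le C .
\]
Hence $u(0)=P_hu(h)+O(h)=u(h)+O(h)$ uniformly in $x$. Now $u(0,x)=\E_x[\Xi e^{-U}]$ and, by time homogeneity,
\[
u(h,x)=\E_x\Big[\Xi^h\exp\Big(-\int_0^{T-h}f(t+h,X_t)\,\di t\Big)e^{-g(X_{T-h})}\Big].
\]
The first two factors depend only on the path up to time $T-h$, and $\|P_he^{-g}-e^{-g}\|_\infty\le Ch$. So we may replace $g(X_{T-h})$ by $g(X_T)$ with an error $O(h)$. By \eqref{eq:regU}, we may then replace the integral by $\int_0^Tf(t,X_t)\,\di t$ with an error $O(h)$. This proves \eqref{eq:shift}.

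Apply \eqref{eq:shift} to constant multiples of $e^{-\Phi_\lambda}$ and $\psi(X_t)e^{-\Phi_\lambda}$. Since $p$ is Lipschitz and the normalizing constants are bounded below, we obtain the first and third estimates. The second follows from the first and \eqref{eq:concave}, because $\tau_h\lambda$ is carried by $[0,S]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Let $k(u,x)=\one_{u>0}\nabla P_u\psi(x)$, which belongs to $L^2(\R\times\R^d)$, and let $Z^\nu(u,x)=\int k(t-u,x)\,\nu(\di t)$. By Plancherel's theorem,
\[
\Ec(\nu):=\|Z^\nu\|^2_{L^2(\R\times\R^d)}=\iint\langle\psi,P_{|t-t'|}\psi\rangle_{L^2}\,\nu(\di t)\nu(\di t')=\frac1{2\pi}\int_\R|\widehat\nu(\zeta)|^2\sigma(\zeta)\,\di\zeta,
\]
where
\[
\sigma(\zeta)=\int_{\R^d}\frac{|\xi|^2|\widehat\psi(\xi)|^2}{\zeta^2+|\xi|^4/4}\,\frac{\di\xi}{(2\pi)^d}.
\]
As functions of $|\zeta|$, $\sigma(\zeta)$ is non-increasing and $\zeta^2\sigma(\zeta)$ is non-decreasing. Since $\sigma(1/h)\asymp h^2N(h)^2$,
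\begin{equation}\label{eq:sigma}
c\,\frac{h^2N(h)^2}{1+h^2\zeta^2}\le\sigma(\zeta)\le Ch^2N(h)^2\Big(1+\frac1{h^2\zeta^2}\Big).
\end{equation}

1) The law $R_{t_0}$ of $X_{t_0}$ has a bounded density, and Lebesgue measure is invariant for $P_t$. Therefore
\[
\|\nu\|^2\le\E^R[\Phi_\nu^2]\le C\int_{\R^d}\E_x\Big[\Big(\int\psi(X_{t-t_0})\,\nu(\di t)\Big)^2\Big]\di x=C\Ec(\nu).
\]
Here $|\widehat\nu(\zeta)|\le C\min(h|\zeta|,1/(h|\zeta|))$, and \eqref{eq:sigma} gives $\Ec(\nu)\le ChN(h)^2$.

2) Under $R$ we have $\psi(X_t)=P_t\psi(X_0)+\int_0^tk(t-u,X_u)\cdot\di X_u$. By the stochastic Fubini theorem and It\^o's isometry,
\[
\|\nu\|^2=\int_0^T\int_{\R^d}|Z^\nu(u,x)|^2\rho_u(x)\,\di x\,\di u,
\]
where $\rho_u$ is the density of $X_u$ under $R$. The same formula holds for $\nu-\tau_h\nu$.

Let $\Oc$ be a ball containing all points within distance $1$ of the support of $\psi$. On $\Sigma=[t_0/2,T]\times\Oc$ we have $\rho\ge c$. Moreover $Z^{\tau_h\nu}(u,x)=Z^\nu(u+h,x)$, and $Z^\nu$ vanishes for $u\ge T$. It follows that
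\[
\|Z^{\nu-\tau_h\nu}\|_{L^2(\Sigma)}\le C\min(\|\nu\|,\|\nu-\tau_h\nu\|).
\]
If $u<t_0/2$ or $x\notin\Oc$, we write
\[
Z^{\nu-\tau_h\nu}(u,x)=\int\int_0^h\partial_1k(t-u-\theta,x)\,\di\theta\,\nu(\di t).
\]
Here $\partial_1k$ is evaluated only on the set $\{(u',x):u'\ge t_0/4\text{ or }x\notin\Oc\}$, where it is square integrable. Indeed $\|\partial_1k(u',\cdot)\|_{L^2}\le C(u')^{-3/2}$, and outside $\Oc$ the kernel $k$ is smooth across $u'=0$, with Gaussian bounds for $u'\le1$. By Minkowski's inequality, the $L^2$ norm of $Z^{\nu-\tau_h\nu}$ outside $\Sigma$ is at most $Ch|\nu|$. Thus
\begin{equation}\label{eq:coercive}
\Ec(\nu-\tau_h\nu)^{1/2}\le C\min(\|\nu\|,\|\nu-\tau_h\nu\|)+Ch|\nu| .
\end{equation}

Let $I(s)=\int\chi_h(t-s)\,(\nu-\tau_h\nu)(\di t)$. By the Cauchy-Schwarz inequality and \eqref{eq:sigma},
\[
|I(s)|^2\le C\,\Ec(\nu-\tau_h\nu)\int\frac{|\widehat\chi_h|^2}{\sigma}\,\di\zeta
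\le C\,\Ec(\nu-\tau_h\nu)\,\frac{\|\chi_h\|_{L^2}^2+h^2\|\chi_h'\|_{L^2}^2}{h^2N(h)^2}
\le C\,\frac{\Ec(\nu-\tau_h\nu)}{hN(h)^2}.
\]
The identity $\chi_{2h}=\chi_h+\frac12\chi_h(\cdot-h)+\frac12\chi_h(\cdot+h)$ gives $m_h^\nu(s)-m^\nu_{2h}(s)=(I(s)-I(s-h))/(4h)$. We conclude with \eqref{eq:coercive}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:mult}]
1) By Lemmas \ref{lem:shift} and \ref{lem:var}, for $h\le h_0$,
\[
|m^\lambda_h(s)-m^\lambda_{2h}(s)|\le\frac C{hN(h)}\le C\int_h^{2h}\frac{\di u}{u^2N(u)} .
\]
We sum over $h=2^jr\le h_0$, and use $m_h^\lambda\le M/h_0$ at the first scale larger than $h_0$. This gives $m_r^\lambda\le C\ell(r)$. Finally $\lambda([t,t+r])\le2r\,m^\lambda_r(t+r/2)$.

2) Let $A_h(t)=\frac1h\int_{t-h}^te_\lambda(s)\,\di s$ and $B_h(t)=A_h(t)-A_h(t-h)$. For $h\le h_0$ and $t\in[t_0+3h,T]$, let $\nu$ have density $h^{-1}(\one_{[t-2h,t-h]}-\one_{[t-3h,t-2h]})$. Then $\int e_\lambda\,\di\nu=B_h(t-h)$, and $\int e_{\tau_h\lambda}\,\di\nu=B_h(t)+O(h)$ by Lemma \ref{lem:shift}. From \eqref{eq:lip}, the two lemmas and $N(h)\ge N(1)$ we get
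\begin{equation}\label{eq:second}
|B_h(t)-B_h(t-h)|\le C\|\lambda-\tau_h\lambda\|\,\|\nu\|+Ch\le ChN(h).
\end{equation}
Fix $t\in[T-r,T]$, so that $t\ge t_0+4h_0$. Since $2B_{2h}(t)=B_h(t)+2B_h(t-h)+B_h(t-2h)$, \eqref{eq:second} yields
\[
\Big|\frac{B_h(t)}h-\frac{B_{2h}(t)}{2h}\Big|\le CN(h)\le C\int_h^{2h}N(u)\frac{\di u}u .
\]
Summing as in 1), we obtain $|B_h(t)|\le Ch\int_h^1N(u)\,\di u/u$ for all $h\le h_0$. Next, $A_h(t)-A_{2h}(t)=\frac12B_h(t)$, and $A_h(t)\to e_\lambda(t)$ as $h\downarrow0$. Also $A_r(t-r)\le0$, because $e_\lambda\le0$ on $[0,T-r]$. Therefore
\[
e_\lambda(t)\le\sum_{j\ge0}|B_{2^{-j}r}(t)|\le C\int_0^1\Big(\sum_{j\ge0}2^{-j}r\,\one_{2^{-j}r\le u}\Big)N(u)\frac{\di u}u\le C\omega(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
1) Let $r\le h_0$ and $\Lambda_r=C\ell(r)$, with the constant of Proposition \ref{pro:mult}. Let $Q$ attain $V_{\Lambda_r}$, let $U=U_Q$, and let $\lambda$ be a multiplier on $[0,T]$ for $U$. By \eqref{eq:gibbs} and Lemma \ref{lem:shift}, for $0<h\le r$,
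\[
J_U(Q)+\int e_Q\,\di(\tau_h\lambda)\ge\Dc(\lambda)-Cr=J_U(Q^\lambda)-Cr .
\]
The average of $\tau_h\lambda$ over $h\in(0,r)$ has density $\lambda([t,t+r])/r\le\Lambda_r$. Hence
\begin{equation}\label{eq:gap}
J_U(Q^\lambda)\le J_U(Q)+\Lambda_r\Pi(Q)+Cr .
\end{equation}
By (L), $Q$ minimizes $J_U+\Lambda_r\Pi$. We compare it with $\widetilde Q=(Q+Q^\lambda)/2$. By Pinsker's inequality,
\[
H(Q|R)+H(Q^\lambda|R)-2H(\widetilde Q|R)=H(Q|\widetilde Q)+H(Q^\lambda|\widetilde Q)\ge\tfrac14|Q-Q^\lambda|^2 .
\]
As $\Pi$ is convex and $\Pi(Q^\lambda)=0$, the comparison and \eqref{eq:gap} give $|Q-Q^\lambda|^2\le Cr$. Since $Q^\lambda$ satisfies the constraint, \eqref{eq:taylor} and \eqref{eq:gap} show that
\[
V\le J(Q^\lambda)\le J(Q)+\Lambda_r\Pi(Q)+Cr=V_{\Lambda_r}+Cr .
\]
This is \eqref{eq:errorbound}, say with constant $C_1\ge1$. Taking $r=\delta/(2C_1)$ there, we find for every $Q\in\Ac$
\[
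\delta/2\le\{J(Q)-(V-\delta)\}_++C_1\ell(r)\Pi(Q).
\]
The bound on $w_\Lambda$ follows, because $\ell(r)\le C\ell(\delta)$ and $\ell(\delta)\ge c$.

2) Let $Q^{(r)}$ attain $v(T-r)$. By (L) and Lemma \ref{lem:dual}, $Q^{(r)}=Q^\lambda$ for a multiplier $\lambda$ on $[0,T-r]$ associated with $U_{Q^{(r)}}$. By Assumption \ref{hyp:bind} and Proposition \ref{pro:mult}, for small $r$,
\begin{equation}\label{eq:competitor}
J(Q^{(r)})\le V-\kappa r,\qquad e_{Q^{(r)}}\le C\omega(r)\,\one_{[T-r,T]} .
\end{equation}
We take $r=\delta/\kappa$ and use $\omega(\delta/\kappa)\le\max(1,1/\kappa)\,\omega(\delta)$.
\end{proof}

\section{The auxiliary problem with a terminal penalty}\label{sec:terminal}

For a smooth constraint, the only obstacle to exactness is an atom of the multiplier at time $T$, and a terminal penalty removes it \cite{D23}. The auxiliary problem of \cite[Section 3]{GPW23} allows for such a term. We therefore set
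\[
\overline\Pi(Q):=\Pi(Q)+\{e_Q(T)\}_+,
\]
and define $\overline w_\Lambda$ and $\overline V_\Lambda$ as before, with $\overline\Pi$ in place of $\Pi$.

\subsection{Failure of exact penalization}

We say that the costs are convex if $F(t,\cdot)$ and $G$ are convex along mixtures of measures.

\begin{Theorem}\label{th:terminal}
Suppose that the costs are convex and that Assumption \ref{hyp:bind} holds.
\begin{enumerate}
\item If $\psi\notin H^1(\R^d)$, then $\overline V_\Lambda<V$ for every $\Lambda>0$.
\item If $\psi$ has index $\beta$, then for all small $\delta>0$ there is $Q\in\Ac$ with $J(Q)\le V-\delta$, $e_Q(T)\le0$ and $\Pi(Q)\le C\delta^{2-\beta}$. Hence $\overline w_\Lambda(V-\delta)\asymp\delta^{2-\beta}$ as $\delta\downarrow0$, for each $\Lambda>0$.
\end{enumerate}
\end{Theorem}

\subsection{Proofs with the terminal penalty}

Let $Q^*$ attain $V$, let $U=U_{Q^*}$, and let $\lambda$ be any multiplier on $[0,T]$. Then $Q^*=Q^\lambda$ by (L). Convexity and \eqref{eq:gibbs} give
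\[
J(Q)-V\ge J_U(Q)-J_U(Q^*)\ge-\int e_Q\,\di\lambda,\qquad Q\in\Ac .
\]
With the competitor \eqref{eq:competitor} and Proposition \ref{pro:mult}, we obtain for small $r$
\begin{equation}\label{eq:mass}
c\,\frac r{\omega(r)}\le\lambda([T-r,T])\le Cr\,\ell(r).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:terminal}]
1) Suppose that $\overline V_\Lambda=V$. Then $Q^*$ minimizes $J+\Lambda\overline\Pi$, hence $J_U+\Lambda\overline\Pi$ by (L). Now $\Lambda\overline\Pi(Q)$ is the maximum of $\int e_Q\,\di\lambda$ over the convex and weak-$*$ compact set of measures $0\le\lambda\le\Lambda(\di t+\delta_T)$. The left side of \eqref{eq:gibbs} is convex in $Q$, and affine and continuous in $\lambda$. By the minimax theorem \cite{F53}, we may exchange the infimum and the maximum. So some $\lambda$ in this set satisfies $\Dc(\lambda)=J_U(Q^*)$, and is thus a multiplier.

Since $\psi\notin H^1$, we have $N(h)\to\infty$ as $h\downarrow0$, and $r\ell(r)=\int_1^{1/r}u^{-2}N(ru)^{-1}\,\di u\to0$. By \eqref{eq:mass}, $\lambda$ has no atom at $T$, so that $\lambda([T-r,T])\le\Lambda r$. The lower bound in \eqref{eq:mass} then gives $\omega(r)\ge c/\Lambda$ for all small $r$, which contradicts \eqref{eq:logs}.

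2) By \eqref{eq:mass} and \eqref{eq:power}, $\lambda([T-r,T])\asymp r^\beta$. We can thus fix an integer $n$ such that $\lambda([T-nh,T-h])\ge h^\beta$ for all small $h$. For $\varepsilon\in(0,1)$, we relax the constraint by
\[
a(t)=\varepsilon h^{1-\beta}\sum_{j=1}^n\chi_h(t-T+jh).
\]
This function equals $\varepsilon h^{1-\beta}$ on $[T-nh,T-h]$, and
\[
a(T)=0,\qquad\int a\,\di t=n\varepsilon h^{2-\beta},\qquad\int a\,\di\lambda\ge\varepsilon h .
\]
Let $\lambda'$ be a maximizer in Lemma \ref{lem:dual} for this $a$ and $S=T$, and let $\nu=\lambda'-\lambda$. Summing Lemma \ref{lem:var} over the scales $2^jh\le h_0$, and using $\beta<1/2$, we get $|m_h^\nu|\le C(\|\nu\|h^{\beta-3/2}+h^{\beta-1/2})$. Hence
\[
\Big|\int a\,\di\nu\Big|\le C\varepsilon\big(\sqrt h\,\|\nu\|+h^{3/2}\big).
\]
By \eqref{eq:concave} and the optimality of $\lambda'$, we have $c\|\nu\|^2\le\Dc(\lambda)-\Dc(\lambda')\le-\int a\,\di\nu$. Young's inequality then gives
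\[
\|\nu\|^2+\Big|\int a\,\di\nu\Big|\le C(\varepsilon^2h+\varepsilon h^{3/2}).
\]
Furthermore $J_U(Q^{\lambda'})=\Dc(\lambda')-\int a\,\di\lambda'\le J_U(Q^*)-\int a\,\di\lambda-\int a\,\di\nu$. With \eqref{eq:taylor} and \eqref{eq:lip}, we arrive at
\[
J(Q^{\lambda'})\le V-\varepsilon h+C(\varepsilon^2h+\varepsilon h^{3/2}).
\]
Fix $\varepsilon$ small. For all small $h$, the right side is at most $V-\varepsilon h/2$, while $e_{\lambda'}\le a$. The law $Q^{\lambda'}$ with $h=2\delta/\varepsilon$ has the required properties. The lower bound on $\overline w_\Lambda$ follows from $\overline w_\Lambda\ge w_\Lambda$.
\end{proof}

\section{Applications to probability constraints}\label{sec:appli}

\subsection{Sets of finite perimeter and fractal boundaries}

Let $K$ be a bounded Borel set of positive volume. We say that $K$ has a \textbf{regular boundary of dimension} $D\in[d-1,d)$ if, for small $\rho$,
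\begin{itemize}
\item $\vol\{x:\mathrm{dist}(x,\partial K)\le\rho\}\asymp\rho^{d-D}$;
\item both $K$ and its complement fill at least a fixed proportion of each ball of radius $\rho$ centred on $\partial K$.
\end{itemize}
The von Koch snowflake is an example, with $d=2$ and $D=\log4/\log3$.

\begin{Theorem}\label{th:sets}
Let $\psi=\pm\one_K$, let Assumption \ref{hyp:bind} hold, and fix $\Lambda>0$. As $\delta\downarrow0$:
\begin{enumerate}
\item if $K$ has finite perimeter, then $\psi$ has index $1/4$ and $w_\Lambda(V-\delta)\asymp\delta^{7/4}$;
\item if $K$ has a regular boundary of dimension $D$, then $\psi$ has index $\frac12-\frac{d-D}4$ and $w_\Lambda(V-\delta)\asymp\delta^{\frac32+\frac{d-D}4}$.
\end{enumerate}
If the costs are convex, the same estimates hold for $\overline w_\Lambda$, and $\overline V_\Lambda<V$ without any condition on the boundary of $K$.
\end{Theorem}

\begin{proof}
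We use the heat content of $K$, whose link with the perimeter is classical \cite{MPPP07}:
\[
\Theta(h):=\langle\one_K,\one_K-P_h\one_K\rangle_{L^2}=\tfrac12\,\E[\varphi(W_h)],\qquad\varphi(y):=\int|\one_K(x+y)-\one_K(x)|\,\di x .
\]
We first show that $\Theta(h)\asymp h^\gamma$, with $0<\gamma<1$, implies that $\psi$ has index $(1-\gamma)/2$. Writing $u=h|\xi|^2$, we have
\[
\Theta(h)\asymp\int\min(u,1)\,|\widehat\psi|^2\,\di\xi,\qquad hN(h)^2\asymp\int\min(u,1/u)\,|\widehat\psi|^2\,\di\xi .
\]
So $hN(h)^2\le Ch^\gamma$. For $L\ge1$ we have $\min(u,1)\le L\min(u,1/u)+\min(u/L,1)$, whence $ch^\gamma\le CLhN(h)^2+C(h/L)^\gamma$. A large $L$ gives the reverse bound.

If $K$ has finite perimeter, then $\varphi(y)\le C|y|$. The function $\varphi$ is subadditive and equals $2\,\vol(K)$ for $|y|>\mathrm{diam}\,K$, so $\varphi(y)\ge c\min(|y|,1)$. Hence $\gamma=1/2$.

If $K$ has a regular boundary of dimension $D$, then $\varphi(y)\le C|y|^{d-D}$, since the integrand vanishes when $\mathrm{dist}(x,\partial K)>|y|$. Conversely, if $\mathrm{dist}(x,\partial K)\le\sqrt h$, the second condition gives $\P(\one_K(x+W_h)\ne\one_K(x))\ge c$. Hence $\gamma=(d-D)/2$.

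It remains to apply Corollary \ref{cor:main} and Theorem \ref{th:terminal}, recalling that a non-constant indicator function never belongs to $H^1(\R^d)$.
\end{proof}

\subsection{Constraints that are binding at the horizon}\label{sec:binding}

Take $F=G=0$, so that $V$ is the least energy needed to satisfy the constraint. Then $v(S)$ is also the value of the problem with horizon $S$, since the control can be switched off after $S$.

\begin{Pro}\label{pro:bind}
Let $F=G=0$.
\begin{enumerate}
\item The function $v$ is non-decreasing and Lipschitz. If $V>0$, then Assumption \ref{hyp:bind} holds for the problem with horizon $S$, for a set of $S\in(0,T]$ of positive Lebesgue measure.
\item Let $\mu_0=\delta_0$, and let $K$ be a bounded Borel neighbourhood of $0$, star-shaped with respect to $0$. If $\P(W_T\in K)<q<1$, then the constraint $\P(X_t\in K)\ge q$ satisfies Assumptions \ref{hyp:cons} and \ref{hyp:bind}.
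\end{enumerate}
\end{Pro}

\begin{proof}
1) Here $U=0$. If $\lambda$ is a multiplier on $[0,S]$ and $h\le\min(S,h_0)$, Lemmas \ref{lem:dual} and \ref{lem:shift} give
\[
v(S)\ge v(S-h)\ge\Dc(\tau_h\lambda)\ge v(S)-Ch .
\]
As $v(0)=0$, we have $V=\int_0^Tv'(S)\,\di S$, and every $S$ with $v'(S)>0$ is suitable.

2) The function $\psi=-\one_K$ is continuous at $0$. For $\bar Q$ we take Brownian motion conditioned to stay in a small ball around $0$ until time $T$. The law $R$ violates the constraint and $V$ is attained, so $V>0$. Here
\[
\Dc(\lambda)=q|\lambda|-\log\E_0\exp\int\one_K(X_t)\,\lambda(\di t).
\]
Let $\lambda$ be a multiplier on $[0,T-r]$. For small $r$, part 1) gives $q|\lambda|\ge v(T-r)\ge V/2$. Let $\theta=T/(T-r)$, and let $\lambda'$ be the image of $\lambda$ under $t\mapsto\theta t$, so that $\Dc(\lambda')\le V$. By Brownian scaling, $\Dc(\lambda')$ is given by the formula for $\Dc(\lambda)$ with $K$ replaced by $K'=\theta^{-1/2}K\subset K$. Both exponents lie in $[0,M]$, and $\lambda$ is carried by $[t_0,T]$. Therefore
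\[
V-v(T-r)\ge\Dc(\lambda')-\Dc(\lambda)\ge e^{-M}\int\P(W_t\in K\setminus K')\,\lambda(\di t)\ge c\,|\lambda|\,(1-\theta^{-d/2})\,\vol(K)\ge cr .\qedhere
\]
\end{proof}

For example, consider keeping a Brownian particle in a ball centred at its starting point, with probability at least $q<1$ at each time. As soon as this has a positive cost, both $w_\Lambda$ and $\overline w_\Lambda$ vanish at order exactly $7/4$. For a particle started inside the snowflake, the order is $2-\frac{\log4}{4\log3}\approx1.685$ for a set of horizons of positive measure.

\subsection{Consequences for the numerical resolution}

The value is read from the auxiliary function in two ways in \cite{GPW23}. The first is to compute $z_\varepsilon:=\inf\{z:w_\Lambda(z)\le\varepsilon\}$ for a tolerance $\varepsilon$. The second is to prolong the affine part of the graph, which returns $V_\Lambda$. Indeed $w_\Lambda(z)\ge V_\Lambda-z$, with equality when $z\le J(Q)$ for a law $Q$ attaining $V_\Lambda$. The following errors occur even if $w_\Lambda$ is computed exactly.

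\begin{cor}
Suppose that $\psi$ has index $\beta$ and that Assumption \ref{hyp:bind} holds.
\begin{enumerate}
\item For fixed $\Lambda$, $V-z_\varepsilon\asymp\varepsilon^{1/(2-\beta)}$ as $\varepsilon\downarrow0$.
\item $V-V_\Lambda\asymp\Lambda^{-1/(1-\beta)}$ as $\Lambda\to\infty$.
\item For $\theta>0$, we have $V=\inf_\Ac[J+\Lambda\Pi^\theta]$ for some finite $\Lambda$ if and only if $\theta\le1/(2-\beta)$.
\end{enumerate}
\end{cor}

\begin{proof}
The first point follows from Corollary \ref{cor:main} and the monotonicity of $w_\Lambda$. For the second, \eqref{eq:errorbound} with $r$ a large multiple of $\Lambda^{-1/(1-\beta)}$ gives the upper bound. The second part of Theorem \ref{th:main} gives $V-V_\Lambda\ge\delta-C\Lambda\delta^{2-\beta}$, and we take for $\delta$ a small multiple of $\Lambda^{-1/(1-\beta)}$.

For the third point, \eqref{eq:errorbound} with $r=\Pi(Q)^{1/(2-\beta)}$ gives $V\le J(Q)+C\Pi(Q)^{1/(2-\beta)}$ when $\Pi(Q)$ is small and positive. This also holds when $\Pi(Q)=0$, by continuity of $e_Q$, and when $\Pi(Q)\ge c$, since $J$ is bounded below. As $\Pi$ is bounded, the condition on $\theta$ is sufficient. Conversely, exactness and Theorem \ref{th:main} give $\delta\le C\Lambda\delta^{\theta(2-\beta)}$ for small $\delta$, so $\theta(2-\beta)\le1$.
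\end{proof}

For a set of finite perimeter, the two errors are of order $\varepsilon^{4/7}$ and $\Lambda^{-4/3}$. Exactness is restored by raising the integral penalty to the power $4/7$, and by no larger power.

\begin{rem}
Our proofs use the quadratic control cost, the constant volatility and the absence of common noise, so they do not cover the portfolio and storage models of \cite{GPW23}. We do not know whether the logarithms in Corollary \ref{cor:main} can be removed for every $\psi$, nor whether $\psi\in H^1$ suffices for the penalty $\overline\Pi$ to be exact.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ABZ13} A. Altarovici, O. Bokanowski, and H. Zidani. A general Hamilton-Jacobi framework for non-linear state-constrained control problems. \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 337--357.

\bibitem{BPZ16} O. Bokanowski, A. Picarelli, and H. Zidani. State-constrained stochastic optimal control problems via reachability approach. \emph{SIAM J. Control Optim.} 54 (2016), 2568--2593.

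\bibitem{CD18} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.

\bibitem{CC24} L.-P. Chaintron and G. Conforti. Regularity and stability for the Gibbs conditioning principle on path space via McKean-Vlasov control. arXiv:2410.23016, 2024.

\bibitem{CCR24} L.-P. Chaintron, G. Conforti, and J. Reygner. Gibbs principle with infinitely many constraints: optimality conditions and stability. arXiv:2410.20858, 2024.

\bibitem{D23} S. Daudin. Optimal control of the Fokker-Planck equation under state constraints in the Wasserstein space. \emph{J. Math. Pures Appl.} 175 (2023), 37--75. arXiv:2109.14978.

\bibitem{DL93} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{F53} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953), 42--47.

\bibitem{GSS12} J. Gatheral, A. Schied, and A. Slynko. Transient linear price impact and Fredholm integral equations. \emph{Math. Finance} 22 (2012), 445--474.

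\bibitem{GPW23} M. Germain, H. Pham, and X. Warin. A level-set approach to the control of state-constrained McKean-Vlasov equations: application to renewable energy storage and portfolio selection. \emph{Numer. Algebra Control Optim.} 13 (2023), 555--582. arXiv:2112.11059.

\bibitem{L12} C. L\'eonard. Girsanov theory under a finite entropy condition. In \emph{S\'eminaire de Probabilit\'es XLIV}, Lecture Notes in Math. 2046, Springer, 2012, 429--465.

\bibitem{Lu69} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{MPPP07} M. Miranda Jr., D. Pallara, F. Paronetto, and M. Preunkert. Short-time heat flow and functions of bounded variation in $\R^N$. \emph{Ann. Fac. Sci. Toulouse Math.} 16 (2007), 125--145.

\bibitem{PTZ21} L. Pfeiffer, X. Tan, and Y.-L. Zhou. Duality and approximation of stochastic optimal control problems under expectation constraints. \emph{SIAM J. Control Optim.} 59 (2021), 3231--3260.

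\bibitem{S98} G. Savar\'e. Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.} 152 (1998), 176--201.

\end{thebibliography}

\end{document}
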